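# The Dimension-Free Minimax Exponent of Additive Optimal Transport Regression under Stationary Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive optimal transport regression (ADOPT; Song and Müller, 2026) composes one transport map per predictor, with the aim of avoiding the curse of dimensionality. We determine how far this aim can be met when the responses are distributions on $[0,1]$ and the $p$ predictors follow a stationary Gaussian copula. The transports are $\beta$-Hölder in the predictor, infinitely smooth in their argument, and have slopes in $[1/2,3/2]$. We ask for which $\alpha$ the squared prediction risk is at most $\mathrm{poly}(p)\,n^{-\alpha}$ on every bounded class of such models. The supremum of these exponents is exactly $\beta/(\beta+\Lambda)$, where $\Lambda\in[1,\infty]$ is an explicit function of the correlations. For autoregressive predictors with lag-one correlation $r$, $\Lambda=(1+|r|)/(1-|r|)$. Correlation thus changes the exponent, which it cannot worsen in classical additive regression. There are designs with all eigenvalues arbitrarily close to one whose exponent is zero, while composing the same predictors in another order gives nearly the exponent of independent predictors.

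## 1 INTRODUCTION

We study regression of a distribution $Y$ on a predictor $\mathbf X\in[0,1]^p$. For real responses and $\beta$-smooth regression functions, the optimal squared error is $n^{-2\beta/(2\beta+p)}$ (Stone, 1982). An additive structure restores the exponent $2\beta/(2\beta+1)$ (Stone, 1985). The price for prediction is a factor polynomial in $p$, whatever the dependence among the predictors.

Song and Müller (2026) carry this structure to geodesic spaces by replacing addition with composition of transports. They prove that one component can be estimated consistently when $p$ is fixed, the other components are known, and the noise vanishes asymptotically. The strongest natural improvement would be the classical guarantee: a rate whose exponent is free of $p$, with a factor polynomial in $p$, for unknown components and non-vanishing noise.

We find the best exponent in such a guarantee for smooth transports of $[0,1]$ and every stationary Gaussian copula. If $r_k$ is the lag-$k$ correlation of the latent Gaussian sequence, put

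$$
\mathcal C(z)=1+2\sum_{k\ge1}r_kz^k,\qquad S=\frac{\mathcal C-1}{\mathcal C+1},\qquad \Lambda=\sup_{|z|<1}\frac{1+|S(z)|}{1-|S(z)|}. \tag{1}
$$

The supremum of the exponents valid for all smoothness radii is $\beta/(\beta+\Lambda)$. This is Stone's exponent for unrestricted regression in dimension $2\Lambda$. The obstruction appears with only $O(\log n)$ predictors, even if all components but one are known.

The upper bound extends to every nonsingular Gaussian copula. The matching lower bound uses a point-mass baseline. For the uniform baseline, we show that the exponent is at most $\beta/\Lambda$, even without noise.

**Outline of the paper**: Sections 2 and 3 cover earlier work and the index $\Lambda$. Section 4 gives the model and the results, and Section 5 discusses their scope. The two theorems are proved in Supplement Section A.

## 2 RELATED WORK

Fréchet regression (Petersen and Müller, 2019) is a general framework for responses in metric spaces. Additive models have been developed for Hilbertian responses (Jeon and Park, 2020), transformed densities (Han et al., 2020) and Lie groups (Lin et al., 2023). Choi et al. (2026) obtain rates for fixed $p$ in a different model, in which the Fréchet criterion is additive. Transport algebra was used for autoregression by Zhu and Müller (2023).

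For real responses and growing $p$, minimax rates for additive models are given by Raskutti et al. (2012) and, for dependent designs with bounded joint density, by Ferrere et al. (2026). Their exponents are determined by smoothness. Juditsky et al. (2009) and Schmidt-Hieber (2020) treat compositions of fixed depth. In ADOPT the depth is $p$. We know of no earlier result in which the exponent of such a model is determined by the correlations of the predictors.

Several ideas in our proofs come from elsewhere. The upper bound combines the inequality of Nelson (1973), the isometric realization of a causal contraction (see Agler and McCarthy, 2002), and the bounded distortion argument of Denjoy and Schwartz (see Schwartz, 1963). Hypercontractivity gives a similar exponent in the common randomness problem of Bogdanov and Mossel (2011). The lower bound makes a composition of transports act as a gambler in the sense of Kelly (1956), with a reversible memory. It resembles the information ratchets of Boyd et al. (2017), which extract work from a correlated tape. Corollary 2 reflects the unboundedness of triangular truncation (Kwapień and Pełczyński, 1970).

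## 3 PRELIMINARIES

### 3.1 Transports in Wasserstein space

We identify a distribution on $[0,1]$ with its quantile function. The 2-Wasserstein metric $d$ is then the $L^2[0,1]$ distance, and Fréchet means are pointwise expectations. A nondecreasing map $T:[0,1]\to[0,1]$ is an optimal transport and sends $\nu$ to $T\circ\nu$.

Fix $\beta>0$, and let $\|\cdot\|_\beta$ be the usual Hölder norm on $[0,1]$, which dominates the sup norm. For a function $T(x,u)$, write $T(x)=T(x,\cdot)$ and use primes for derivatives in $u$.

**Definition 1 (Smooth components)** *Let $B=(B_l)_{l\ge0}$ be a sequence of radii $B_l\ge1$. The class $\mathcal T_B$ consists of the functions $T:[0,1]^2\to[0,1]$ that are infinitely differentiable in $u$ and satisfy*

- *(T1) $T(x,0)=0$, $T(x,1)=1$ and $|T'(x,u)-1|\le 1/2$;*
- *(T2) $\int_0^1T(x,u)\,dx=u$ for all $u$;*
- *(T3) $\|\partial_u^lT(\cdot,u)\|_\beta\le B_l$ for all $u$ and $l\ge 0$.*

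For a uniform predictor, (T2) is the centering condition (A6) of Song and Müller. If $g(x)$ has quantile function $T(x)$, then the Fréchet mean of $g(X)$ is uniform and $T(x)$ transports it to $g(x)$. So these are ADOPT components in their sense.

### 3.2 Gaussian copula designs

As in the simulations of Song and Müller, let $X_j=\Phi(V_j)$, where $\Phi$ is the standard normal distribution function and $(V_1,\dots,V_p)\sim N(0,\Sigma)$ for a correlation matrix $\Sigma$. Write $\Sigma=I+L+L^{\mathrm T}$ with $L$ strictly lower triangular.

**Definition 2 (Dependence index)** *Set*
$$\rho(\Sigma)=\|L(I+L)^{-1}\|_{\rm op},\qquad \Lambda(\Sigma)=\frac{1+\rho(\Sigma)}{1-\rho(\Sigma)}.$$

Since $|(I+L)y|^2-|Ly|^2=y^{\mathrm T}\Sigma y$, we have $\rho(\Sigma)<1$ whenever $\Sigma$ is nonsingular.

A design is *stationary* if $(V_j)_{j\ge1}$ is a stationary standard Gaussian sequence, so that $\Sigma_p=(r_{|j-k|})_{j,k\le p}$. Then $\operatorname{Re}\mathcal C$ in (1) is the Poisson integral of the spectral measure, and $|S|<1$ in the unit disc. The matrix $L(I+L)^{-1}$ is a compression of multiplication by $S$ on the Hardy space, and $\operatorname{Re}\mathcal C=(1-|S|^2)/|1-S|^2$. Hence, for all $p$,

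$$
\Lambda(\Sigma_p)\le\Lambda,\qquad \text{and the eigenvalues of }\Sigma_p\text{ lie in }[1/\Lambda,\Lambda]. \tag{2}
$$

**Example 1 (Autoregression)** If $r_k=r^k$ with $|r|<1$, then $S(z)=rz$ and $\Lambda=(1+|r|)/(1-|r|)$.

**Example 2 (Moving average)** If $r_1=r\in[-1/2,1/2]$ and $r_k=0$ for $k\ge2$, then $S(z)=rz/(1+rz)$ and $\Lambda=1/(1-2|r|)$.

**Example 3 (Common factor)** If $r_k=r>0$ for all $k\ge1$, then $\mathcal C$ is unbounded and $\Lambda=\infty$.

## 4 THE MINIMAX EXPONENT

### 4.1 Population Model

We observe $n$ independent copies of $(\mathbf X,Y)$, where

$$
Y=\varepsilon\circ m_\oplus(\mathbf X),\qquad m_\oplus(\mathbf x)=T_p(x_p)\circ\cdots\circ T_1(x_1)\circ\mu . \tag{3}
$$

Here $T_j\in\mathcal T_B$. The baseline $\mu$ is a quantile function with $\|\mu^{(l)}\|_\infty\le B_l$ for all $l$, which includes point masses and the uniform distribution. The perturbation $\varepsilon$ is a random nondecreasing self-map of $[0,1]$, independent of $\mathbf X$, with $\mathbb E\varepsilon(u)=u$.

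Song and Müller take $\mu$ to be the Fréchet mean of $Y$ in their definition and the uniform distribution in their simulations. We leave $\mu$ free and give a lower bound for each of these choices. The minimax prediction risk is

$$
R_{n,p}(B)=\inf_{\hat m_\oplus}\ \sup_{\mu,T_1,\dots,T_p,\varepsilon}\ \mathbb E\,d^2\big(\hat m_\oplus(\mathbf X),m_\oplus(\mathbf X)\big),
$$

where $\mathbf X$ is independent of the sample.

**Definition 3 (Dimension-free exponent)** *The exponent $\alpha^*$ is the supremum of those $\alpha\ge0$ for which every $B$ admits a constant $C$ with $R_{n,p}(B)\le Cp^Cn^{-\alpha}$ for all $n$ and $p$.*

### 4.2 Estimation

Choose minimal sup-norm $\delta$-nets inside $\mathcal T_B$ and inside the class of baselines. Let $\mathcal N_\delta$ be the set of regression functions (3) formed from them, and define

$$
\hat m_\oplus\in\operatorname*{arg\,min}_{h\in\mathcal N_\delta}\ \sum_{i=1}^nd^2\big(Y_i,h(\mathbf X_i)\big). \tag{4}
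$$

An error in one component can be magnified by a factor exponential in $p$. Part (a) of the next theorem shows that, on average, the composition is Hölder stable with a constant polynomial in $p$.

**Theorem 1** *Let $\Sigma$ be any nonsingular correlation matrix with $\Lambda(\Sigma)\le\lambda<\infty$.*

*(a) If the baselines and corresponding components of two models (3) differ by at most $\delta\le1$ in sup norm, then*
$$\mathbb E\,d^2\big(m_\oplus(\mathbf X),\tilde m_\oplus(\mathbf X)\big)\le48B_2\,p^4\,\delta^{1/\lambda}.$$

*(b) For every $\alpha<\beta/(\beta+\lambda)$, the estimator (4) with a suitable $\delta$ has risk at most $Cp^4n^{-\alpha}$. The constant $C$ depends only on $\alpha,\beta,\lambda$ and $B$.*

### 4.3 Lower Bounds

**Theorem 2** *Let the design be stationary and let $0<\lambda<\Lambda$. There are $B$ and $C$, depending only on $\beta$, $\lambda$ and the design, such that the following hold for all large $n$ and all $p\ge C\log n$.*

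*(a) Suppose the eigenvalues of $\Sigma_p$ are bounded away from zero uniformly in $p$, as they are when $\Lambda<\infty$. Then*
$$R_{n,p}(B)\ge n^{-\beta/(\beta+\lambda)}.$$
*This holds in a submodel in which $\varepsilon$ is a smooth diffeomorphism with a fixed law, and $\mu$ is the point mass at $1/2$ and equals the Fréchet mean of $Y$.*

*(b) Without the eigenvalue condition, $R_{n,p}(B)\ge n^{-\beta/\lambda}$. This holds with $\mu$ uniform and with any given law of $\varepsilon$, including $\varepsilon=\mathrm{id}$.*

*In both submodels only one component is unknown.*

The construction uses the position of a transported point as a memory. Small translations record a linear statistic of the predictors seen so far. The slope of the next transport at that position is a bet on the next predictor. Condition (T2) makes the bet fair under the marginal law, but dependence can make it favorable. On an event of probability at least of order $\delta^{1/\lambda}$, the point returns to its start and a perturbation of size $\delta$ has grown to constant size.

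**Corollary 1** *For every stationary Gaussian copula,*
$$\alpha^*=\frac{\beta}{\beta+\Lambda}.$$

*Proof.* If $\Lambda<\infty$, combine (2) and Theorem 1(b) with Theorem 2(a) at $p=\lceil C\log n\rceil$. If $\Lambda=\infty$, use Theorem 2(b). ∎

For instance, take $\beta=2$ and autoregressive predictors with $r=1/2$. Then $\alpha^*=2/5$, the exponent of unrestricted regression on six predictors. The classical additive exponent is $4/5$.

**Corollary 2** *For every $a\in(0,1)$ there is a stationary design with $\alpha^*=0$ for which all eigenvalues of all $\Sigma_p$ lie in $[1-a,1+a]$. If the model instead composes the odd-numbered predictors first and the even-numbered ones afterwards, its exponent is at least $\beta/\big(\beta+\frac{1+a}{1-a}\big)$.*

*Proof.* Let $r_k=2a\sin(k\pi/2)/(\pi k)$, so that $\mathcal C(z)=1+(4a/\pi)\arctan z$. The real part lies in $(1-a,1+a)$, so this is a correlation sequence with the stated eigenvalue bounds. The imaginary part is unbounded near $z=i$, so $\Lambda=\infty$.

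Correlations at even lags vanish. After reordering, $L$ is therefore a single off-diagonal block of $\Sigma_p-I$. Thus $L^2=0$ and $\rho=\|L\|_{\rm op}\le a$, and Theorem 1 applies. ∎

## 5 DISCUSSION

For smooth transports of $[0,1]$ and stationary Gaussian copulas, ADOPT has a positive dimension-free exponent exactly when $\Lambda<\infty$. Eigenvalue conditions do not ensure this, and the order of composition can decide it. In contrast, for sums of components the argument behind (S.1) below gives risk $O(p^2n^{-2\beta/(2\beta+1)})$ under every design.

The results have three limitations.

- They concern growing $p$. For fixed $p$, the Lipschitz bound $(3/2)^p$ in (S.1) gives every exponent below $2\beta/(2\beta+1)$, with a constant exponential in $p$.
- The radii $B$ in Theorem 2 depend on $\lambda$. We do not determine the exponent for one prescribed $B$. With the baseline fixed to be uniform, we only place the exponent between $\beta/(\beta+\Lambda)$ and $\beta/\Lambda$.
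- The estimator (4) is not computationally practical. The lower bounds apply to transport backfitting, but we prove no upper bound for it.

---

# Supplementary Materials

## A Technical Details

### A.1 Standard Results

We use four known facts. The constants $c,C>0$ may change from line to line.

**(F1)** (Nelson, 1973) Let $(O,V)$ be jointly Gaussian with standard marginals and correlation $\rho\in(0,1)$. With the conjugate exponents $q=1+\rho$ and $q'=1+1/\rho$, we have $\|\mathbb E[h(V)\mid O]\|_{q'}\le\|h(V)\|_q$.

**(F2)** (Kolmogorov and Tikhomirov, 1959) A ball for $\|\cdot\|_\beta$ has sup-norm metric entropy $O(\delta^{-1/\beta})$.

**(F3)** (Fatou and Riesz; see Garnett, 1981) A bounded analytic function on the disc has radial limits almost everywhere. Their essential supremum in modulus is its sup norm. They are nonzero almost everywhere unless the function is identically zero.

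**(F4)** (Assouad's argument; see Tsybakov, 2009) Let $m^\theta_\oplus$, $\theta\in\{\pm1\}^K$, be regression functions. Suppose there are $K$ disjoint sets of predictor values such that $m_\oplus^\theta$ depends only on $\theta_l$ on the $l$th set, and does not depend on $\theta$ elsewhere. For $\theta,\theta'$ differing only in coordinate $l$, put $w_l=\mathbb E\,d^2(m_\oplus^\theta(\mathbf X),m_\oplus^{\theta'}(\mathbf X))$. If the sample laws of all such pairs are within total variation distance $1/2$, then the minimax risk is at least $\frac18\sum_lw_l$.

### A.2 Proof of Theorem 1

We may assume $\lambda>1$, since the case $\lambda=1$ follows by letting $\lambda\downarrow1$. Put $\rho=(\lambda-1)/(\lambda+1)\ge\rho(\Sigma)$ and $q=1+\rho$, so that $2/q-1=1/\lambda$. For $0\le j\le k\le p$, let

$$F_{j,k}=T_k(X_k)\circ\cdots\circ T_{j+1}(X_{j+1}),\qquad F_{j,j}=\mathrm{id}.$$

In the next two lemmas, $I\subset[0,1]$ is an interval of length $\delta$ that may depend measurably on $X_1,\dots,X_j$.

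**Lemma 1** *We have $\mathbb E\int_IF_{j,k}'(u)^{1/q}\,du\le\delta^{1/q}$.*

**Lemma 2** *The length of $F_{j,p}(I)$ satisfies $\mathbb E|F_{j,p}(I)|^2\le12B_2\,p^2\delta^{1/\lambda}$.*

*Part (a).* Fix a quantile level. Replace $\mu,T_1,\dots,T_p$ by $\tilde\mu,\tilde T_1,\dots,\tilde T_p$ one at a time, in this order, and number the replacements $j=0,\dots,p$. Replacement $j$ moves the input of $F_{j,p}$ within an interval of length $\delta$ determined by $X_1,\dots,X_j$. By Lemma 2 and Minkowski's inequality, the total change has second moment at most $12B_2(p+1)^2p^2\delta^{1/\lambda}$. Integrating over the quantile level proves (a).

*Part (b).* Fix an integer $s\ge1$. Approximate $T\in\mathcal T_B$ by Taylor polynomials of degree $s-1$ in $u$, on a grid of mesh $c\delta^{1/s}$. Applying (F2) to each coefficient shows that $\mathcal T_B$ has entropy $O(\delta^{-1/\beta-1/s})$. The baselines have entropy $O(\delta^{-1/s})$. Thus $\log|\mathcal N_\delta|\le Cp\,\delta^{-1/\beta-1/s}$.

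For $h\in\mathcal N_\delta$, let

$$\mathcal R(h)=\mathbb E\,d^2(h(\mathbf X),m_\oplus(\mathbf X)),\qquad \Delta_h=d^2(Y,h(\mathbf X))-d^2(Y,m_\oplus(\mathbf X)).$$

Since $\mathbb E[Y\mid\mathbf X]=m_\oplus(\mathbf X)$ in $L^2[0,1]$ and $d\le1$, we have $|\Delta_h|\le1$, $\mathbb E\Delta_h=\mathcal R(h)$ and $\mathbb E\Delta_h^2\le4\mathcal R(h)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{-\Delta_h/8}\le e^{-\mathcal R(h)/16}$. By Jensen's inequality, the sample means $\bar\Delta_h$ satisfy

$$\mathbb E\max_h\{\mathcal R(h)/2-\bar\Delta_h\}\le 8\log|\mathcal N_\delta|/n.$$

The estimator minimizes $\bar\Delta_h$, so

$$
\mathbb E\,\mathcal R(\hat m_\oplus)\le2\min_{h\in\mathcal N_\delta}\mathcal R(h)+\frac{16\log|\mathcal N_\delta|}{n}. \tag{S.1}
$$

Use (a) and take $\delta=n^{-1/(1/\lambda+1/\beta+1/s)}$. The risk is at most $Cp^4n^{-1/(1+\lambda/\beta+\lambda/s)}$. Taking $s$ large proves (b). ∎

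### A.3 Proof of Theorem 2

Since $\lambda<\Lambda$ is arbitrary, it suffices to prove both bounds up to factors $n^{o(1)}$.

Fix a smooth $\chi:[0,1]\to[0,1]$ that is symmetric about $1/2$, equals one on $[1/4,3/4]$, and is supported in $(1/8,7/8)$. Call $T\in C^\infty([0,1]^2)$ *admissible* if it satisfies (T1) and (T2), equals $u$ for $u\notin(1/8,7/8)$, and obeys

$$T(1-x,1-u)=1-T(x,u).\tag{S.2}$$

**Lemma 3** *Let the design be stationary and let $0<\lambda<\Lambda$. There are $m_0\in\mathbb N$, $g>0$, $\eta\in(0,1/4)$, admissible $T_1,\dots,T_{m_0}$ and a Borel set $E\subset[\eta,1-\eta]^{m_0}$ with the following properties. First,*
$$\pi_0:=P\{(X_1,\dots,X_{m_0})\in E\}\ge2e^{-g/\lambda}.$$
*Second, for $\mathbf x\in E$ the map $T_{m_0}(x_{m_0})\circ\cdots\circ T_1(x_1)$ fixes $1/2$ and has derivative at least $e^g$ on $[1/2-\eta,1/2+\eta]$.*

**Step 1: Joining blocks.** Let $N$ be large and put $\delta=\eta e^{-gN}$. We use the counting argument of Kővári et al. (1954), which needs no mixing condition.

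Take $N'=\lceil2(N+1)/\pi_0\rceil$ consecutive disjoint blocks of $m_0$ predictors, starting at any index. Let $W$ count the blocks that fall in $E$. Average, over all sets of $N+1$ blocks, the probability that every block of the set falls in $E$. By stationarity and Jensen's inequality, this average is

$$
\mathbb E\binom W{N+1}\Big/\binom{N'}{N+1}\ge\mathbb E\Big(\frac{(W-N)_+}{N'}\Big)^{N+1}\ge(\pi_0/2)^{N+1}\ge c\,\delta^{1/\lambda}.
$$

Select a set of blocks that attains at least the average. Let $X_*=\Phi(V_*)$ be the first predictor of its first block. Let $\mathcal E$ be the event that the other $N$ selected blocks fall in $E$. Then

$$P\big(\mathcal E,\ X_*\in[\eta,1-\eta]\big)\ge c\,\delta^{1/\lambda}.\tag{S.3}$$

Assign the transports of Lemma 3 to each of these $N$ blocks, and the identity to all other predictors after $X_*$. Let $F$ be their composition. On $\mathcal E$, each block takes a point at distance $y$ from $1/2$ to a point on the same side at distance at least $\min(e^gy,\eta)$. Hence

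$$F(1/2+\delta)\ge1/2+\eta,\qquad F(1/2-\delta)\le1/2-\eta\qquad\text{on }\mathcal E.\tag{S.4}$$

**Step 2: The unknown component.** Let $K=\lfloor\delta^{-1/\beta}\rfloor$. Take a smooth $\psi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/4,3/4]$. For $l=1,\dots,K$, put

$$\psi_l(x)=\psi(2Kx-l+1)-\psi(2K(1-x)-l+1).$$

These functions are odd about $1/2$ and have disjoint supports of measure at most $1/K$. The set $A_l=\{|\psi_l|=1\}$ has measure at least $1/(2K)$. Given amplitudes $a_l\in[0,1]$, assign to $X_*$ the transport

$$T_*^\theta(x,u)=u+2\delta\,\chi(u)\sum_{l=1}^K\theta_la_l\psi_l(x),\qquad\theta\in\{\pm1\}^K.$$

It is admissible for large $N$. Since $\delta K^\beta\le1$, all transports used so far lie in one class $\mathcal T_B$ that does not depend on $N$.

**Step 3: Part (a).** Take $\mu\equiv1/2$, and use the identity for predictors before $X_*$. Then $m^\theta_\oplus(\mathbf X)$ is a point mass in $[1/8,7/8]$, which we identify with its location. By (S.2), $m^\theta_\oplus(\mathbf 1-\mathbf x)=1-m^\theta_\oplus(\mathbf x)$. Since $\mathbf 1-\mathbf X$ has the law of $\mathbf X$, the Fréchet mean of $Y$ is $\mu$.

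Let $\varepsilon(u)=u+\xi\chi_0(u)$, where $\chi_0$ is smooth, equals one on $[1/8,7/8]$, and vanishes at $0$ and $1$. Choose $\xi$ symmetric with $|\xi|\,\|\chi_0'\|_\infty\le1/2$ and with a density whose square root is Lipschitz on $\mathbb R$. Then $Y$ is the point mass at $m_\oplus^\theta(\mathbf X)+\xi$. Flipping $\theta_l$ therefore changes the law of one observation by at most $Cw_l$ in squared Hellinger distance. It changes the sample law by at most $(Cnw_l)^{1/2}$ in total variation.

We next bound $w_l$ from below. Let $\lambda_0>0$ be the lower eigenvalue bound, and let $\mathbf V$ collect the $Nm_0$ latent variables that determine $\mathcal E$. Given $\mathbf V$, the variable $V_*$ is Gaussian with variance in $[\lambda_0,1]$ and mean $\mathbf b^{\mathrm T}\mathbf V$. Here $\lambda_0|\mathbf b|^2\le\operatorname{Var}(\mathbf b^{\mathrm T}\mathbf V)\le1$.

On $\mathcal E$ the coordinates of $\mathbf V$ are bounded, so this mean is $O(\sqrt N)$. The logarithm of the conditional density of $X_*$ then oscillates by $O(\sqrt N)$ on $[\eta,1-\eta]$. For $l>K/2+1$ we have $A_l\subset[\eta,1-\eta]$. For these $l$ and $a_l=1$, (S.3) and (S.4) give

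$$w_l\ge4\eta^2P(\mathcal E,\ X_*\in A_l)\ge e^{-C\sqrt N}\delta^{1/\beta+1/\lambda}.$$

Let $N$ be the largest integer for which the right side is at least $1/n$. Then $N=O(\log n)$ and $K=n^{\lambda/(\beta+\lambda)+o(1)}$.

Each $w_l$ is a continuous function of $a_l$ alone and vanishes at $a_l=0$. For $l>K/2+1$, choose $a_l$ so that $w_l=c_0/n$, and set the other amplitudes to zero. For a small constant $c_0$, the total variation condition in (F4) holds. The minimax risk is therefore at least $cK/n=n^{-\beta/(\beta+\lambda)+o(1)}$. Only $N'm_0=O(\log n)$ predictors are needed.

**Step 4: Part (b).** Take $\mu=\mathrm{id}$ and all $a_l=1$. Let $N$ be the smallest integer with $K\ge2n$, so that $\delta\asymp n^{-\beta}$. Start the blocks of Step 1 after the first $J$ predictors, and assign to those predictors the transports

$$T_j(x,u)=u+\frac{1}{4\pi}\cos\big(2\pi(x+\vartheta_j)\big)\sin(2\pi u),\qquad j=1,\dots,J.$$

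Use the identity for the other predictors before $X_*$. In $T_*^\theta$, replace $x$ by $x+\vartheta_0$ modulo one. All these transports lie in one class $\mathcal T_B$, whatever the phases.

Draw $\vartheta_0,\dots,\vartheta_J$ independently and uniformly from $[0,1]$. Fix $\mathbf x$ and $u$ with $|u-1/2|\le1/8$. Let $y_j$ be the distance from $1/2$ of the image of $u$ after $j$ steps. Then

$$y_j=y_{j-1}-\xi_j\sin(2\pi y_{j-1})/(4\pi),$$

where the $\xi_j=\cos(2\pi(x_j+\vartheta_j))$ are i.i.d. and symmetric, with a law that does not depend on $\mathbf x$. Thus $(y_j)$ is a nonnegative martingale, and it exceeds $1/4$ with probability at most $1/2$.

For $0<y\le1/4$, the ratio $\sin(2\pi y)/(4\pi y)$ lies in $[1/\pi,1/2]$. Strict concavity of the square root gives

$$\mathbb E\big[y_J^{1/2}\,\mathbf 1\{\max\nolimits_{j\le J}y_j\le1/4\}\big]\le(1-c)^J.$$

By Markov's inequality, some $J=O(N)$ gives $P(y_J\le\delta)\ge1/4$. Independently, $x_*+\vartheta_0$ lies in $\bigcup_lA_l$ modulo one with probability at least $1/2$.

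When both events and $\mathcal E$ occur, (S.4) shows that flipping the relevant $\theta_l$ changes $m^\theta_\oplus(\mathbf x)(u)$ by at least $2\eta$. Integrating over $u$ and $\mathbf x$, the mean of $\sum_lw_l$ over the phases is at least $\eta^2P(\mathcal E)/8$. By (S.3) we can fix phases with

$$\sum_lw_l\ge c\,\delta^{1/\lambda}\ge c\,n^{-\beta/\lambda}.$$

Finally, couple the samples for neighboring $\theta,\theta'$ by using the same predictors and perturbations. They coincide unless some observed $X_*$ falls in the shifted support of $\psi_l$. This has probability at most $n/K\le1/2$, so (F4) proves (b). ∎

### A.4 Proof of Lemmas

#### A.4.1 Proof of Lemma 1

**A Markov representation.** Let $M=L(I+L)^{-1}$ and $A=M/\rho$, a strictly lower triangular contraction. On $\mathbb R^p$ define the quadratic forms

$$|y|_l^2=\sum_{i<l}y_i^2-\sum_{i\le l}(Ay)_i^2,\qquad l=1,\dots,p.$$

The $l$th form depends only on $y_1,\dots,y_{l-1}$. It is nonnegative, as one sees by setting the other coordinates to zero. Let $H_l$ be the Euclidean space obtained by dividing out its null space, and let $[y]_l$ be the class of $y$. Since

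$$(Ay)_{l+1}^2+|y|_{l+1}^2=y_l^2+|y|_l^2,$$

the rule $U_l(y_l,[y]_l)=((Ay)_{l+1},[y]_{l+1})$ defines a linear isometry $U_l:\mathbb R\times H_l\to\mathbb R\times H_{l+1}$.

Start from a standard Gaussian vector $(O_1,W_1)$ in $\mathbb R\times H_1$. With independent standard Gaussian $\xi_l\in\mathbb R$ and $\xi_l'\in\mathbb R\times H_{l+1}$, set

$$V_l=\rho O_l+\sqrt{1-\rho^2}\,\xi_l,\qquad(O_{l+1},W_{l+1})=U_l(V_l,W_l)+(I-U_lU_l^*)\xi_l'.$$

By induction, every $(O_l,W_l)$ and every $(V_l,W_l)$ is a standard Gaussian vector.

To find the covariance, fix $i$ and let $y_l=\operatorname{Cov}(V_l,V_i)\mathbf 1\{l\ge i\}$. Induction on $l\ge i$ gives $\operatorname{Cov}((V_l,W_l),V_i)=(y_l,[y]_l)$ and $y_{l+1}=\rho(Ay)_{l+1}$. So $y=\mathbf e_i+My$, that is, $y=(I+L)\mathbf e_i$. Thus $(V_l)\sim N(0,\Sigma)$, and we may use this representation of the design.

**A contraction inequality.** Fix $k>j$; the case $k=j$ is trivial. For $l\le k$, put

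$$g_l(u,o,w)=\mathbb E\big[F_{l-1,k}'(u)^{1/q}\mid O_l=o,\ W_l=w\big].$$

Put $h_k=1$ and, for $l<k$,

$$h_l(u,v,w)=\mathbb E\big[g_{l+1}(u,O_{l+1},W_{l+1})\mid V_l=v,\ W_l=w\big].$$

Norms refer to Lebesgue measure in $u$ and standard Gaussian measure $\gamma$ in the other variables. Write $\tau_v=T_l(\Phi(v))$. By the Markov property,

$$g_l(u,o,w)=\mathbb E\big[h_l(\tau_{V_l}(u),V_l,w)\,\tau_{V_l}'(u)^{1/q}\mid O_l=o\big].$$

Differentiating (T2) shows that $\tau_v'(u)\,\gamma(dv)$ is a probability measure for each $u$. Apply (F1), and then Jensen's inequality with $q'>q$:

$$
\int g_l(u,o,w)^{q'}\gamma(do)\le\Big(\int h_l(\tau_v(u),v,w)^q\,\tau_v'(u)\,\gamma(dv)\Big)^{q'/q}\le\int h_l(\tau_v(u),v,w)^{q'}\tau_v'(u)\,\gamma(dv).
$$

Integrate over $u$ and $w$, and change variables from $u$ to $\tau_v(u)$. This gives $\|g_l\|_{q'}\le\|h_l\|_{q'}$. Conditional expectation is a contraction, so $\|h_l\|_{q'}\le\|g_{l+1}\|_{q'}$ for $l<k$. Hence $\|g_{j+1}\|_{q'}\le1$.

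Given $(O_{j+1},W_{j+1})$, the map $F_{j,k}$ is independent of $I$. Hölder's inequality now yields

$$\mathbb E\int_IF_{j,k}'(u)^{1/q}du=\mathbb E\int_Ig_{j+1}(u,O_{j+1},W_{j+1})\,du\le\delta^{1/q}.\qquad∎$$

#### A.4.2 Proof of Lemma 2

Let $\ell_k=|F_{j,k}(I)|$ and $t_0=1/(2B_2p)$. For $\delta\le t\le t_0$, let $\tau$ be the first $k>j$ with $\ell_k>t$.

Since $|T_l''/T_l'|\le2B_2$, on $\{\tau=k\}$ the oscillation of $\log F_{j,k}'$ over $I$ is at most $2B_2\sum_{l=j}^{k-1}\ell_l\le1$. The average of $F_{j,k}'$ over $I$ exceeds $t/\delta$, so $F_{j,k}'\ge t/(3\delta)$ throughout $I$. Lemma 1 gives

$$P(\tau=k)\le(3/t)^{1/q}\delta^{2/q-1}\le3\delta^{1/\lambda}/t.$$

Hence $P(\ell_p>t)\le3p\,\delta^{1/\lambda}/t$ for all $t\le t_0$, the bound being trivial for $t<\delta$. For $t>t_0$, use the bound at $t_0$. Altogether $P(\ell_p>t)\le6B_2p^2\delta^{1/\lambda}/t$ on $(0,1]$. Integrating against $2t\,dt$ finishes the proof. ∎

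#### A.4.3 Proof of Lemma 3

Put $\sigma(y)=\frac14\sin4y$ and $\phi=\log(1+\sigma)$. The function $\phi$ is Lipschitz, with $|\phi|\le1$ and $\phi(y)\ge y-y^2/2-C|y|^3$ on $\mathbb R$.

**Lemma 4** *Let the design be stationary and let $0<\lambda<\Lambda$. There are $b,\zeta\in\mathbb C$ with $0<|\zeta|\le1$, and a centered Gaussian sequence $(\tilde V_k)$ with bounded variances, such that*

$$
\liminf_{m\to\infty}\frac1m\Big\{\frac1\lambda\sum_{k=1}^m\mathbb E\,\phi\big(\tilde V_k\operatorname{Re}(b\tilde Z_{k-1})\big)-D_m\Big\}>2\log\frac1{|\zeta|}.
$$

*Here $\tilde Z_k=\sum_{j=1}^k\zeta^{k-j}\tilde V_j$, and $D_m$ is the relative entropy of the law of $(\tilde V_1,\dots,\tilde V_m)$ with respect to that of $(V_1,\dots,V_m)$.*

**A finite memory.** Let $m$ be large. Let $[v]$ be $v$ rounded toward zero to the grid $m^{-2}\mathbb Z\cap[-m,m]$. Obtain $\iota_k(v)\in\mathbb Z+i\mathbb Z$ by rounding the real and imaginary parts of $m^2\zeta^{-k}[v]$ toward zero. Both $[v]$ and $\iota_k(v)$ are odd step functions with finitely many jumps. For $\mathbf v\in\mathbb R^m$, define

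$$
s_k=\sum_{j=1}^k\iota_j(v_j),\qquad d_k(v,s)=\sigma\big([v]\operatorname{Re}(b\,m^{-2}\zeta^{k-1}s)\big),\qquad G(\mathbf v)=\sum_{k=1}^m\log\big(1+d_k(v_k,s_{k-1})\big).
$$

All $s_k$ and $\iota_k(v)$ lie in $\mathcal S=\{s\in\mathbb Z+i\mathbb Z:|s|\le m^4|\zeta|^{-m}\}$. This set has at most $9m^8|\zeta|^{-2m}$ elements.

At $\mathbf v=\tilde{\mathbf V}$, Gaussian tails give $\|[\tilde V_k]-\tilde V_k\|_2=O(m^{-2})$. Since $|\zeta|\le1$, we get $\|m^{-2}\zeta^ks_k-\tilde Z_k\|_2=O(1/m)$ and $\|\tilde Z_k\|_2=O(m)$, uniformly in $k\le m$. Therefore $\mathbb EG(\tilde{\mathbf V})$ differs from the sum in Lemma 4 by $O(1)$.

By a change of measure and Jensen's inequality, $\log\mathbb Ee^{G(\mathbf V)/\lambda}\ge\mathbb EG(\tilde{\mathbf V})/\lambda-D_m$. So for some $c>0$ and all large $m$,

$$\mathbb Ee^{G(\mathbf V)/\lambda}\ge e^{cm}|\zeta|^{-2m}.$$

Split this expectation according to $s_m$, $\lfloor G\rfloor$ and the sign of $V_{m+1}$. There are $O(m^9|\zeta|^{-2m})$ cases. We can thus fix a large $m$ and an event

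$$E_0=\{s_m=s^*,\ \lfloor G\rfloor=g+1,\ \operatorname{sign}V_{m+1}=\varsigma\}$$

with $P(E_0)\ge4e^{-g/\lambda}$. In particular $g>0$. Put $m_0=m+1$.

**Realizing the memory by transports.** The map $e(s)=c_1(\operatorname{Re}s+\sqrt2\operatorname{Im}s)$ is additive and injective on $\mathbb Z+i\mathbb Z$. Choose $c_1>0$ so small that, for all $s\in\mathcal S$,

$$u_s:=1/2+e(s)\in(1/4,3/4),\qquad |e(s)|\,\|\chi'\|_\infty\le1/4.$$

Take a smooth odd function $\kappa$ with $\kappa'(0)=1$ and $|\kappa'|\le1$. Make its support so small that the functions $\kappa(\cdot-u_s)$, $s\in\mathcal S$, have disjoint supports inside $(1/4,3/4)$. With $v=\Phi^{-1}(x)$, set

$$
\begin{aligned}
T_k^0(x,u)&=u+e(\iota_k(v))\chi(u)+\sum_{s\in\mathcal S}d_k(v,s)\,\kappa(u-u_s),\qquad k\le m,\\
T_{m+1}^0(x,u)&=u-\varsigma\operatorname{sign}(v)\,e(s^*)\chi(u).
\end{aligned}
$$

The term with $\chi$ and the sum each change the slope by at most $1/4$, so (T1) holds. All coefficients are odd in $v$, so (T2) holds. Property (S.2) follows from the symmetry of $\chi$, the oddness of $\kappa$, and the identities $u_{-s}=1-u_s$ and $d_k(-v,-s)=d_k(v,s)$.

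For $k\le m$, the map $T_k^0(x)$ sends $u_s$ to $u_{s+\iota_k(v)}$ with slope $1+d_k(v,s)$. On $E_0$, the first $m$ maps therefore send $1/2$ to $u_{s^*}$ with slope $e^G\ge e^{g+1}$. The last map sends $u_{s^*}$ back to $1/2$ with slope one.

Finally, extend each $T_k^0$ periodically in $x$ and convolve in $x$ with a smooth even density of small support. The resulting $T_k$ are admissible. They agree with $T_k^0$ unless $x$ is close to $0$, to $1$, or to one of finitely many jumps. Remove from $E_0$ all points with such a coordinate, and call the remaining set of predictor values $E$. For small enough support, its probability is at least $P(E_0)/2$. The second derivative of the composition in $u$ is bounded uniformly in $\mathbf x$, so both conclusions hold for small $\eta$. ∎

#### A.4.4 Proof of Lemma 4

Apply (F3) to $S$ and to $1-S$. For almost every $\omega$, the function $\mathcal C=(1+S)/(1-S)$ has a finite radial limit $w=w_1+iw_2$ at $e^{i\omega}$, with $w_1\ge0$. We can choose $e^{i\omega}\ne\pm1$ with $\rho_\omega=|w-1|/|w+1|$ as close to $\sup|S|$ as we wish.

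**Moments.** For small $t>0$ and $c\in\mathbb C$, put

$$z=(1-t)e^{i\omega},\qquad Z_k=\sum_{j=1}^kz^{k-j}V_j,\qquad M_k(c)=2t\operatorname{Re}(ce^{i\omega}Z_{k-1}).$$

Summing geometric series gives, as $k\to\infty$,

$$
\mathbb E|Z_k|^2\to\frac{\operatorname{Re}\mathcal C(z)}{1-|z|^2},\qquad\mathbb EZ_k^2\to\frac{\mathcal C(z)}{1-z^2},\qquad\mathbb E[V_kZ_{k-1}]\to\frac{\mathcal C(z)-1}{2z}.
$$

The middle limit stays bounded as $t\to0$. Below we let $k\to\infty$ first and then $t\to0$. Uniformly for bounded $c,c'$,

$$
\mathbb E[M_k(c)M_k(c')]=tw_1\operatorname{Re}(c\,\overline{c'})+o(t),\qquad\mathbb E[V_kM_k(c)]=t\operatorname{Re}\{c(w-1)\}+o(t).\tag{S.5}
$$

**A causal filter.** We will take either $\zeta=z$, or $\zeta=e^{i(\omega+\tau t)}$ with a fixed $\tau\in\mathbb R$. Consider

$$
H(y)=\frac{(1-\zeta y)(1-\bar\zeta y)}{(1-zy)(1-\bar zy)}=1+\frac{ay}{1-zy}+\frac{\bar ay}{1-\bar zy},\qquad a=\frac{(z-\zeta)(z-\bar\zeta)}{z-\bar z}.
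$$

Read $y$ as the backshift, set $V_k=0$ for $k\le0$, and define $\tilde V=HV$. That is,

$$\tilde V_k=V_k+2\operatorname{Re}(aZ_{k-1})=V_k+M_k\big(a/(te^{i\omega})\big).$$

These variables have bounded variances. As $t\to0$, the ratio $a/(te^{i\omega})$ tends to $a_0$, where $a_0=0$ for the first choice of $\zeta$ and $a_0=-(1+i\tau)$ for the second.

The real sequence $U=\{(1-zy)(1-\bar zy)\}^{-1}V$ satisfies $\tilde Z_k=U_k-\bar\zeta U_{k-1}$ and $Z_k=U_k-\bar zU_{k-1}$. For small $t$, $\zeta$ is not real, so $Z_k$ is a fixed real-linear function of $\tilde Z_k$. Hence for each $c$ there is $b$ with $M_k(c)=\operatorname{Re}(b\tilde Z_{k-1})$ for all $k$.

By (S.5) and the Gaussian moment formulas, $\mathbb E[\tilde V_k^2M_k(c)^2]=tw_1|c|^2+o(t)$ and $\mathbb E|\tilde V_kM_k(c)|^3=O(t^{3/2})$. Therefore

$$
\liminf_{k}\mathbb E\,\phi\big(\tilde V_kM_k(c)\big)\ge t\,\Gamma(c)+o(t),\qquad\Gamma(c)=\operatorname{Re}\{c(w-1+w_1\bar a_0)\}-\tfrac12w_1|c|^2.\tag{S.6}
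$$

**The case $\Lambda=\infty$.** Take $\zeta=z$. Then $\tilde V=V$, $D_m=0$ and $2\log(1/|\zeta|)=2t+o(t)$. Moreover,

$$\sup_c\Gamma(c)=\frac{|w-1|^2}{2w_1}=\frac{2\rho_\omega^2}{1-\rho_\omega^2},$$

which is infinite if $w_1=0$. Choose $\omega$ and $c$ with $\Gamma(c)>2\lambda$, and then $t$ small. The conclusion follows from (S.6).

**The case $\Lambda<\infty$.** Take $\zeta=e^{i(\omega+\tau t)}$, so that $|\zeta|=1$. Now $w_1>0$ and

$$\sup_c\Gamma(c)=\frac{1+(w_2+\tau w_1)^2}{2w_1}.\tag{S.7}$$

To bound $D_m$, let $\mathbf J$ be the $m\times m$ lower shift matrix. The filter has matrix $\mathbf H=I+\sum_{l\ge1}h_l\mathbf J^l$ with $h_l=2\operatorname{Re}(az^{l-1})$, and $\det\mathbf H=1$. Thus

$$
2D_m=\operatorname{tr}(\Sigma_m^{-1}\mathbf H\Sigma_m\mathbf H^{\mathrm T})-m=\operatorname{tr}(\mathbf H\mathbf H^{\mathrm T})-m+\operatorname{tr}\big(\Sigma_m^{-1}[\mathbf H,\Sigma_m]\mathbf H^{\mathrm T}\big).
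$$

Since $\Sigma_m$ is Toeplitz, the commutator $[\mathbf J,\Sigma_m]$ has rank at most two. By (2) its trace norm is at most $4\Lambda$. So $[\mathbf H,\Sigma_m]$ has trace norm at most $4\Lambda\sum_l l|h_l|<\infty$. The operator norms of $\Sigma_m^{-1}$ and $\mathbf H$ are bounded in $m$, so the last trace is $O(1)$ for fixed $t$. Consequently,

$$
\limsup_m\frac{D_m}m\le\frac12\sum_lh_l^2=\frac{|a|^2}{1-|z|^2}+\operatorname{Re}\frac{a^2}{1-z^2}=\frac{t(1+\tau^2)}2+o(t).\tag{S.8}
$$

By (S.6)–(S.8), it suffices to find $\omega$ and $\tau$ with

$$\frac{1+(w_2+\tau w_1)^2}{w_1(1+\tau^2)}>\lambda.$$

The left side is the Rayleigh quotient at $(1,\tau)$ of the matrix

$$\frac1{w_1}\begin{pmatrix}1+w_2^2&w_1w_2\\w_1w_2&w_1^2\end{pmatrix}.$$

This matrix has determinant one and trace $(1+|w|^2)/w_1=2(1+\rho_\omega^2)/(1-\rho_\omega^2)$. Its larger eigenvalue is therefore $(1+\rho_\omega)/(1-\rho_\omega)$, which can be made arbitrarily close to $\Lambda>\lambda$. Choosing $\omega$, then $\tau$, then $c$, and finally a small $t$ completes the proof. ∎
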